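\documentclass[12pt,onecolumn,draftclsnofoot,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theo}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{pro}{Proposition}
\newtheorem{rem}{Remark}
\newtheorem{ex}{Example}
\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\cS}{\mathcal{S}}
\DeclareMathOperator{\exc}{ex}
\DeclareMathOperator{\Aut}{Aut}

\begin{document}

\title{Typical Multiplicity of Trapping Set Structures of Growing Size in Random Regular and Irregular LDPC Code Ensembles}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The error floor of a low-density parity-check (LDPC) code is attributed to subgraphs of its Tanner graph called trapping sets. For a structure of constant size, Dehghan and Banihashemi found the order of its average multiplicity in a random code of length $n$. In this paper, we let the structure grow with $n$, and determine whether it actually occurs. For $o(\sqrt n)$ nodes and a bounded number of cycles, the probability of occurrence is $\Theta(\min\{1,\Phi\})$, where $\Phi$ is the smallest average multiplicity of a subgraph with minimum degree at least two. The multiplicity is concentrated around its average if and only if $\Phi\to\infty$. This holds for all such structures in biregular ensembles, and for leafless ones in irregular ensembles under a growth condition on the degrees. In biregular ensembles, we also find a sharp threshold for structures with arbitrarily many cycles, logarithmic girth, and size up to a small power of $n$. Finally, we consider connected leafless elementary trapping sets of logarithmic size with a fixed number of independent cycles, in ensembles with $\lambda'(1)\rho'(1)>1$ and $\lambda''(1)>0$. We obtain the limit law of their smallest size, and show that with three or more independent cycles, a typical code has only an explicit fraction of their average number.
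\end{abstract}

\section{Introduction}

Iterative decoders for low-density parity-check (LDPC) codes fail at low noise levels mainly on certain subgraphs of the Tanner graph, known as {\em trapping sets (TSs)}. A TS with $a$ variable nodes and $b$ odd-degree check nodes belongs to the $(a,b)$ class. Depending on the channel and the decoder, the relevant TSs are stopping sets (SSs), absorbing sets (ABSs), elementary TSs (ETSs) or leafless ETSs (LETSs).

Ensemble averages for whole classes of constant or linear size were studied in \cite{OVZ,MSW,ALD}. Dehghan and Banihashemi \cite{DB} considered individual structures. Their main theorem states that a structure of constant size, with $v$ nodes and $e$ edges, has average multiplicity $\Theta(n^{v-e})$ in codes of length $n$. For a connected structure, the average thus tends to infinity, a positive constant, or zero, according to whether it has no cycle, one cycle, or more.

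Structures with several cycles do occur in random codes, but only at sizes that grow with $n$. At such sizes, the average no longer tells whether a structure is present: it may tend to infinity while almost no code contains the structure (Example~\ref{ex1}). The average itself follows from McKay's estimate of the probability of a given set of edges \cite{McK}, which was recently extended in \cite{LMT,GHIM}. Our subject is the multiplicity in a typical code.

The closest results come from random graph theory. Cycles of growing length in random regular graphs were analyzed in \cite{Gar,MWW}. In the binomial random graph, the occurrence of a fixed graph is governed by its subgraph of smallest expected multiplicity \cite{Bol}, \cite[Ch.~3]{JLR}. Kahn and Kalai \cite{KK} conjectured that this persists for growing graphs, up to a logarithmic factor in the edge density. A modified form was proved in \cite{MNSZ}, and a proof of the conjecture is given in the recent preprint \cite{OAI}. In an LDPC ensemble the degrees are fixed, and no such factor can be spared. Even a constant factor in the degrees changes the average multiplicity of a structure of logarithmic size by a power of $n$. For constant degrees, Dragani\'c, Krivelevich and Nenadov \cite{DKN} embed subdivisions with logarithmically long paths into sufficiently good expanders. Their subdivisions may be much larger than our structures, but the critical path length is not determined.

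In this paper, we show that subgraph expectations determine occurrence in LDPC ensembles with no loss in the degrees. Let $\lambda(x)$ and $\rho(x)$ be the fixed degree distributions, $\theta=\sqrt{\lambda'(1)\rho'(1)}$, and, for $\theta>1$, $L=\log_\theta n$. The {\em excess} of a graph is its number of edges minus its number of nodes. Our results are as follows.
\begin{enumerate}
\item For structures with $o(\sqrt n)$ nodes and a bounded number of cycles, Theorem~\ref{T1} gives the probability of occurrence up to a constant factor, and a necessary and sufficient condition for concentration. It covers all such structures in biregular ensembles. In irregular ensembles, it covers leafless structures whose variable degrees $i$ satisfy $(i-1)\lambda_i\rho'(1)>1$. Proposition~\ref{P1} drops this inequality at the cost of a factor polynomial in the size.
\item For biregular ensembles with $\theta>1$, Theorem~\ref{T2} allows any number of cycles. Take a structure with at most $n^{\varepsilon/100}$ nodes and girth at least $\varepsilon L$. It is typically present if every subgraph has at least $(1+\varepsilon)L$ edges per unit of excess, and typically absent if some subgraph of positive excess has at most $(1-\varepsilon)L$.
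\item For ensembles with $\theta>1$ and $\lambda''(1)>0$, Theorem~\ref{T3} treats all connected LETSs with a fixed excess $k\ge1$ and a given logarithmic size. It gives their typical number and the limit law of their smallest size. For $k=2$ and size $a\sim tL/2$ with $t>2$, the typical number is $1-5/t^4$ times the average.
\end{enumerate}
To our knowledge, these results are new. The proofs follow the classical second moment approach \cite[Ch.~3]{JLR}, and the ratio $N(F,H)/m(F)$ in our bound (\ref{second}) also underlies \cite{MNSZ}. The new difficulty is that two copies of a large structure can overlap in exponentially many trees. Lemma~\ref{L2} shows that summing over these trees costs nothing in biregular ensembles, and only a constant factor in the irregular case described above.

Section~\ref{S2} contains the definitions. The main result is proved in Section~\ref{S3}. Section~\ref{S4} deals with an unbounded number of cycles, and Section~\ref{S5} with classes of LETSs. Numerical examples and concluding remarks are given in Sections~\ref{S6} and~\ref{S7}.

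\section{Definitions and notations}\label{S2}

For a graph $H$, let $v(H)$ and $e(H)$ be its numbers of nodes and edges, $d_H(x)$ the degree of node $x$, and $c(H)$ the number of components. The excess is $\exc(H)=e(H)-v(H)$, and the number of independent cycles is $\beta(H)=\exc(H)+c(H)$. We write $(d)_h=d(d-1)\cdots(d-h+1)$.

A {\em core} is a nonempty graph with minimum degree at least two. The {\em $2$-core} of a graph is the union of the cores that it contains. A {\em branch node} has degree at least three. The edges of a core split into {\em threads}: these are the components that are cycles, and the paths (possibly closed) between branch nodes whose interior nodes have degree two. We use two standard facts.
\begin{itemize}
\item[(C1)] A connected core of excess $k\ge1$ has at most $2k$ branch nodes and $3k$ threads, since $\sum_x(d_H(x)-2)=2k$. Any core thus has at most $2\beta$ branch nodes and $3\beta$ threads. Every core in a graph is a union of threads of the $2$-core, so a graph contains at most $2^{3\beta}$ cores.
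\item[(C2)] A connected core has larger excess than any core properly contained in it. Indeed, each additional node has degree at least two, and some additional edge meets the smaller core.
\end{itemize}

Fix edge-perspective degree distributions $\lambda(x)=\sum_i\lambda_ix^{i-1}$ and $\rho(x)=\sum_j\rho_jx^{j-1}$ with maximum degree $\Delta$. Throughout, $G$ is uniformly distributed over the Tanner graphs without parallel edges that have $n$ variable nodes and a given degree sequence with these distributions. It has $M=\Theta(n)$ edges. The ensemble is {\em biregular} if all variable nodes have degree $d_v$ and all check nodes have degree $d_c$. All limits are for $n\to\infty$, and ``a.a.s.'' means with probability tending to one. Implied constants depend only on $\lambda$, $\rho$ and the parameters declared to be fixed.

For a set $T$ of variable nodes, $G(T)$ consists of $T$, its neighbors, and all edges incident to $T$. A {\em structure} is a bipartite graph considered as a candidate for $G(T)$. It is {\em elementary} if its check nodes have degree one or two, and {\em leafless} if deleting its degree-one check nodes leaves a core. A LETS is both. If all variable degrees are at least two, every ABS and every SS is leafless.

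We also need subgraphs of structures. A {\em pattern} is a bipartite graph of variable and check nodes. It is either {\em labelled}, meaning that each variable node carries a prescribed degree, or {\em unlabelled}. Subgraphs inherit the labels, and isomorphisms must preserve sides and labels. An {\em embedding} of a pattern $H$ is an isomorphism onto a subgraph of $G$ that sends each node with label $i$ to a node of degree $i$ in $G$. Its image is a {\em copy} of $H$. Let $X_H$ be the number of copies, and $Y_H=|\Aut H|X_H$ the number of embeddings. A structure $\cS$ is labelled by its own variable degrees, so that $X_\cS$ counts the sets $T$ with $G(T)\cong\cS$.

For a node $x$ of a pattern, define
\[
w_x(h)=\begin{cases}
\lambda_i(i)_h/i, & x\text{ is a variable node with label }i,\\
\sum_i\lambda_i(i)_h/i, & x\text{ is an unlabelled variable node},\\
\sum_j\rho_j(j)_h/j, & x\text{ is a check node}.
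\end{cases}
\]
These weights take finitely many values. Let
\begin{equation}\label{mu}
\mu(H)=M^{-\exc(H)}\prod_{x}w_x(d_H(x)),\qquad m(H)=\frac{\mu(H)}{|\Aut H|}\:.
\end{equation}
A pattern is {\em feasible} if $\mu(H)>0$. An infeasible pattern requires a degree that the ensemble does not have, and so has no copies. We consider only feasible structures. Finally, $N(F,H)$ is the number of subgraphs of $H$ isomorphic to $F$.

\section{Typical Multiplicity of a Structure of Growing Size in LDPC Code Ensembles}\label{S3}

\subsection{Main Result}

For a structure $\cS$, let
\[
\Phi(\cS)=\min\{m(F): F\subseteq\cS\text{ is a core}\},
\]
with $\Phi(\cS)=\infty$ if $\cS$ is a forest.

\begin{theo}\label{T1}
Let $\cS=\cS_n$ be a feasible structure with $s=o(\sqrt n)$ nodes. Then
\begin{equation}\label{mean}
\E(X_\cS)=\big(1+O(s^2/n)\big)\,m(\cS)\:.
\end{equation}
Suppose further that $\beta(\cS)\le\beta_0$ for a fixed $\beta_0$, and that either (i) the ensemble is biregular, or (ii) $\cS$ is leafless and $(i-1)\lambda_i\rho'(1)>1$ for every variable degree $i$ in $\cS$. Then:
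\begin{itemize}
\item[(a)] $\PP(X_\cS>0)=\Theta(\min\{1,\Phi(\cS)\})$.
\item[(b)] If $\Phi(\cS)\to\infty$, then $X_\cS/m(\cS)\to1$ in probability.
\item[(c)] If $\Phi(\cS)=O(1)$, then $\PP(X_\cS=0)$ is bounded away from zero for large $n$.
\end{itemize}
\end{theo}

For constant $s$, Equation (\ref{mean}) gives Theorem~1 of \cite{DB}. Applying (c) along subsequences shows that $\Phi(\cS)\to\infty$ is necessary and sufficient, both for concentration and for $\cS$ to occur a.a.s. By (C1), $\Phi(\cS)$ is a minimum of boundedly many explicit terms.

The proof uses three lemmas. The first is essentially due to McKay \cite{McK}, whose switching argument we include for completeness.

\begin{lem}\label{L1}
Uniformly over patterns $H$ with at most $s=o(\sqrt n)$ nodes, $\E(Y_H)=(1+O(s^2/n))\mu(H)$.
\end{lem}

\begin{proof}
We may assume that $H$ is feasible. Let $J$ be a set of $O(s)$ possible edges with $\PP(J\subseteq G)>0$. Let $uy\notin J$ be a possible edge whose ends have positive residual degrees $r_u=d_G(u)-d_J(u)$ and $r_y=d_G(y)-d_J(y)$. Among the graphs containing $J$, let $\mathcal A$ be those that contain $uy$, and $\mathcal B$ the others. A switching takes a graph in $\mathcal A$ and an edge $u'y'\notin J$ of it, and replaces $uy,u'y'$ by $uy',u'y$, provided that these two edges are absent.

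Each graph in $\mathcal A$ admits $M-O(s)$ switchings. To reverse a switching on a graph in $\mathcal B$, we choose edges $uy'$ and $u'y$ outside $J$, in $r_ur_y$ ways. The choice is valid unless $u'y'$ is an edge. In particular, $\PP(uy\in G\mid J\subseteq G)=O(1/n)$ for all such $J$ and $uy$. Applying this bound edge by edge, the conditional expected number of invalid choices is $O(|J|n^{-2}+n^2n^{-3})=O(1/n)$. Hence
\[
|\mathcal A|(M-O(s))=r_ur_y|\mathcal B|-O\big((|\mathcal A|+|\mathcal B|)/n\big),
\]
and $\PP(uy\in G\mid J\subseteq G)=(1+O(s/n))r_ur_y/M$.

It follows that an injective map $\varphi$ that respects sides and labels is an embedding with probability $(1+O(s^2/n))M^{-e(H)}\prod_x(d_G(\varphi(x)))_{d_H(x)}$. We sum over $\varphi$ one node at a time. Node $x$ contributes $Mw_x(d_H(x))-O(s)$, where the error accounts for the images already used.
\end{proof}

Let $H$ and $H'$ be feasible patterns, both labelled or both unlabelled. A {\em match} $(I,\sigma)$ is a subgraph $I\subseteq H$ together with an isomorphism $\sigma$ from $I$ onto a subgraph of $H'$. Writing $h_x=d_H(x)$ and $h'_x=d_{H'}(\sigma(x))$, we define its {\em weight} by
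\begin{equation}\label{weight}
\omega(I,\sigma)=M^{\exc(I)}\prod_{x\in I}\frac{w_x(h_x+h'_x-d_I(x))}{w_x(h_x)\,w_x(h'_x)}\:.
\end{equation}
The weight is multiplicative over the components of $I$, and the empty match has weight one.

A pair of embeddings of $H$ and $H'$ determines a match through the intersection of the two images. The pairs that determine the same match are the embeddings of the pattern obtained by gluing $H$ and $H'$ along it. If $H$ and $H'$ have $o(\sqrt n)$ nodes, Lemma~\ref{L1} thus bounds the expected number of pairs with match $(I,\sigma)$, uniformly, by
\begin{equation}\label{pairs}
(1+o(1))\,\mu(H)\mu(H')\,\omega(I,\sigma)\:.
\end{equation}
We estimate sums of weights under either of the following conditions.
\begin{itemize}
\item[(A)] The ensemble is biregular.
\item[(B)] $H$ and $H'$ are cores with $\beta(H),\beta(H')\le\beta_0$, and $w_x(2)\rho'(1)>1$ for every variable node $x$ of $H$.
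\end{itemize}

\begin{lem}\label{L2}
Let $(F,\tau)$ be a match in which $F$ is a single node or a connected core. Consider the matches $(I,\sigma)$ in which $I$ is obtained by attaching trees to $F$ (possibly none) and $\sigma$ extends $\tau$. Their total weight is at most $C/\mu(F)$, where $C=1$ under (A), and $C$ is a constant under (B).
\end{lem}

\begin{proof}
\underline{Condition (A):} We grow a match from $(F,\tau)$ at random, processing its nodes once each in breadth-first order. Let $x$ be the current node, $h=h_x$, $h'=h'_x$, and let $d$ be the degree on its side of $G$. Let $f$ be the number of edges at $x$ that are already matched. Thus $f=d_F(x)$ for $x\in F$, and $f=1$ otherwise.

There are $\binom{h'-f}{t}(h-f)_t$ ways to pair $t$ further edges at $x$ with $t$ further edges at $\sigma(x)$. We give each of them the probability
\[
q(t)=\frac{(d-h)_{h'-f-t}}{(d-f)_{h'-f}}\:.
\]
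By Vandermonde's identity, these probabilities add up to one over all $t\ge0$ and all pairings. We add the chosen edges and their other ends to the match, and abort if one of these ends has already been used in $H$ or in $H'$.

Each match in the statement is the outcome of exactly one run. Since $w_x(j)=(d)_j/d$, the factor of $x$ in (\ref{weight}) is
\[
\frac{d\,(d-h)_{h'-f-t}}{(d)_{h'}}=\frac{q(t)}{w_x(f)}\:.
\]
As $w_x(1)=1$ and $\exc(I)=\exc(F)$, the probability of the run is $\omega(I,\sigma)\mu(F)$. These probabilities add up to at most one.

\underline{Condition (B):} We first count the matches extending $(F,\tau)$ in which $I$ is connected and has $j$ edges outside $F$. If $F$ is a single node of degree two in $H$, cut its thread at that node. There are then at most $3\beta_0+1$ threads. Since $I$ is connected, its edges in a thread outside $F$ form at most two segments, which start at the ends of the thread. This leaves at most $(j+1)^{6\beta_0+2}$ choices for $I$. When $\tau$ is extended outwards along $I$, the next step is forced, except at the starting node and at the branch nodes of $H'$. Each of these is met at most once, so there are at most $(\Delta!)^{2\beta_0+1}$ choices for $\sigma$.

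All nodes of $I$ satisfy $d_I(x)=h_x=h'_x=2$, apart from the starting node, the tips of the segments, and the nodes that are branch nodes in $H$ or are mapped to branch nodes of $H'$. There are boundedly many exceptions, and each other node contributes $1/w_x(2)$ to (\ref{weight}). Therefore,
\begin{equation}\label{wmu}
\omega(I,\sigma)=O(1/\mu(I))\:.
\end{equation}

Now let $I$ be $F$ with trees attached. All but boundedly many of its $j$ new nodes have degree two in $I$, and they lie on boundedly many paths along which variable and check nodes alternate. Only boundedly many nodes of $F$ change their degree. Let $\kappa^2>1$ be the minimum of $w_x(2)\rho'(1)$ over the variable nodes of $H$. Since check nodes have $w_x(2)=\rho'(1)$, we get $\mu(I)=\Omega(\kappa^j\mu(F))$. The claim follows because $\sum_j(j+1)^{6\beta_0+2}\kappa^{-j}$ converges.
\end{proof}

\begin{lem}\label{L3}
Assume (A) or (B), and let $H$ and $H'$ have at most $s=o(\sqrt n)$ nodes. The nonempty matches in which $I$ is a forest have total weight $O(s^2/n)$. If $(F,\tau)$ is a match and $F$ is a core, the matches that extend it and have $2$-core $F$ have total weight at most $(1+o(1))C^{c(F)}/\mu(F)$. In particular, for $H'=H$,
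\begin{equation}\label{second}
\frac{\E(X_H^2)}{\E(X_H)^2}\le(1+o(1))\Big(1+\sum_{\text{cores }F\subseteq H}C^{c(F)}\,\frac{N(F,H)}{m(F)}\Big)\:.
\end{equation}
\end{lem}

\begin{proof}
There are at most $s^2$ matches of a single node, and a single node has $\mu=\Theta(n)$. By Lemma~\ref{L2}, the matches in which $I$ is a tree have total weight $z=O(s^2/n)$. By multiplicativity, the nonempty forests have total weight at most $\exp(z)-1$.

A match with $2$-core $F$ consists of the components of $F$, each with trees attached, and a possibly empty forest. Applying Lemma~\ref{L2} to each component of $F$ proves the second claim. For (\ref{second}), we sum (\ref{pairs}) over all matches, noting that each $F$ admits $N(F,H)|\Aut F|$ maps $\tau$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T1}]
Equation (\ref{mean}) is Lemma~\ref{L1}. We next show that
\begin{equation}\label{var}
\E(X_\cS^2)/\E(X_\cS)^2\le1+o(1)+O(1/\Phi(\cS))\:.
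\end{equation}
In case (i), this is (\ref{second}) with $H=\cS$, because (C1) bounds both the number of terms and $N(F,\cS)$.

In case (ii), let $H$ be the labelled $2$-core of $\cS$. It satisfies (B) and contains the same cores as $\cS$, so (\ref{var}) holds for $X_H$. An embedding of $H$ extends to $\cS$ in at most $D=\prod_x(d_\cS(x)-d_H(x))!$ ways, where the product is over the variable nodes. Thus $Y_\cS\le DY_H$. On the other hand, (\ref{mu}) gives $\mu(\cS)=D\mu(H)$, so that $\E(Y_\cS)\sim D\,\E(Y_H)$. Hence (\ref{var}) holds for $X_\cS$ as well.

Part (b) follows from (\ref{var}) by Chebyshev's inequality. The lower bound in (a) follows from $\PP(X_\cS>0)\ge\E(X_\cS)^2/\E(X_\cS^2)$. For the upper bound, let $F$ attain $\Phi(\cS)$. Then $\PP(X_\cS>0)\le\E(X_F)\sim\Phi(\cS)$.

For (c), we show that $\PP(X_F=0)=\Omega(1)$ when $m(F)=O(1)$. Give each node as many sockets as its degree, and take a uniform bijection between the variable and check sockets. Conditioned on having no parallel edges, this produces $G$. We use the local lemma of Lu and Sz\'ekely \cite{LS}. It concerns events $B_i$, each of which requires a uniform bijection to contain a given set of pairs. Write $i\sim j$ if the two requirements are incompatible. If there are $z_i\in[0,1)$ with $\PP(B_i)\le z_i\prod_{j\sim i}(1-z_j)$ for all $i$, then no $B_i$ occurs with probability at least $\prod_i(1-z_i)$.

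We take one event for each set of socket pairs that forms a copy of $F$ or a double edge. The events of the first kind have total probability at most $m(F)M^{e(F)}/(M)_{e(F)}=O(1)$. Those of the second kind have total probability $O(n^2/(M)_2)=O(1)$. Each event uses $O(s)$ sockets, and each socket is equivalent by symmetry to $\Theta(n)$ others. The events that use a given socket therefore have total probability $O(s/n)$. Incompatible events share a socket, so $\sum_{j\sim i}\PP(B_j)=O(s^2/n)=o(1)$. The local lemma thus applies with $z_i=2\PP(B_i)$. With probability $\Omega(1)$, there is neither a double edge nor a copy of $F$. Conditioning on the absence of double edges can only increase this probability.
\end{proof}

\subsection{Categories of Trapping Sets}

In biregular ensembles, Theorem~\ref{T1} applies to every category of TS. The next example shows that $\Phi(\cS)$ cannot be replaced by the average multiplicity.

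\begin{ex}\label{ex1}
In the $(3,6)$-regular ensemble, take a connected $(4,2)$ LETS. Join its two degree-one check nodes by a path with $j=\lceil3\log_{10}n\rceil$ new variable nodes, each carrying one degree-one check node. The resulting LETS $\cS$ has excess two, so $\E(X_\cS)=\Theta(10^j/n^2)=\Theta(n)$. However, $\Phi(\cS)=\Theta(1/n)$, and $\cS$ occurs with probability $\Theta(1/n)$.
\end{ex}

In irregular ensembles, Theorem~\ref{T1} applies to LETSs, ABSs and SSs under the growth condition in (ii). Without that condition, the rarest part of a structure may be a path, and we have the following weaker result.

\begin{pro}\label{P1}
In any ensemble, let $\cS$ be a feasible leafless structure with $s=o(\sqrt n)$ nodes and $\beta(\cS)\le\beta_0$. Let $\Phi^*$ be the minimum of $\mu(I)$ over the nonempty connected subgraphs $I$ of its $2$-core. If $\Phi^*\to0$, then a.a.s.\ $X_\cS=0$. If $\Phi^*/s^{6\beta_0+5}\to\infty$, then $X_\cS/m(\cS)\to1$ in probability.
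\end{pro}

\begin{proof}
The first claim is Markov's inequality. For the second, let $H=H'$ be the $2$-core. The counting in part (B) of the proof of Lemma~\ref{L2}, and the bound (\ref{wmu}), hold for every connected $I$ and do not use the growth condition. Summing over the starting node, its image and $j$, we find $O(s^{6\beta_0+5})$ connected matches, each of weight $O(1/\Phi^*)$. All matches together thus have weight at most $\exp(O(s^{6\beta_0+5}/\Phi^*))=1+o(1)$. We conclude by (\ref{pairs}), passing from $H$ to $\cS$ as in the proof of Theorem~\ref{T1}.
\end{proof}

\section{Structures with an Unbounded Number of Cycles in Biregular Graphs}\label{S4}

In this section, the ensemble is biregular with $\theta=\sqrt{(d_v-1)(d_c-1)}>1$, and $L=\log_\theta n$. For a feasible core $F$ with $e$ edges and excess $k$,
\begin{equation}\label{mucore}
\mu(F)=\theta^{e}\,n^{-k}\exp(O(k))\:.
\end{equation}
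To see this, let $d_x\in\{d_v,d_c\}$ be the degree on the side of $x$. Then $\theta^e=\prod_x(d_x-1)^{d_F(x)/2}$, and the factor of $x$ equals $w_x(d_F(x))$ except at the branch nodes, of which there are at most $2k$.

Let $N_\ell$ be the number of cycles of length $\ell$ in $\cS$, and define
\[
\gamma(\cS)=\min_{F\subseteq\cS,\ \exc(F)\ge1}\frac{e(F)}{\exc(F)}\:,\qquad
\Lambda(\cS)=\sum_\ell\ell\,\theta^{-\ell}N_\ell^2\:,
\]
where an empty minimum is infinite.

\begin{theo}\label{T2}
Fix $0<\varepsilon\le1$, and let $\cS$ be a feasible structure with $s=o(\sqrt n)$ nodes in a biregular ensemble with $\theta>1$.
\begin{itemize}
\item[(a)] If $\gamma(\cS)\le(1-\varepsilon)L$, then $\PP(X_\cS>0)=O(n^{-\varepsilon})$.
\item[(b)] If $\gamma(\cS)\ge(1+\varepsilon)L$ and $s\le n^{\varepsilon/100}$, then $\PP(X_\cS>0)\ge(1-o(1))\exp(-\Lambda(\cS))$. If in addition $\Lambda(\cS)\to0$, which is the case when $\cS$ has girth at least $\varepsilon L$, then $X_\cS/m(\cS)\to1$ in probability.
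\end{itemize}
\end{theo}

\begin{proof}
(a) Passing to the $2$-core neither increases the number of edges nor decreases the excess. So $\gamma(\cS)$ is attained by a core $F$, of excess $k\ge1$. By (\ref{mucore}), $\mu(F)\le(O(n^{-\varepsilon}))^k$, and we apply Lemma~\ref{L1} and Markov's inequality.

(b) We use (\ref{second}) with $C=1$. The sum there equals $\sum1/\mu(F)$ over the matches $(F,\tau)$ in which $F$ is a core. Since $\mu$ is multiplicative over components,
\begin{equation}\label{expo}
\frac{\E(X_\cS^2)}{\E(X_\cS)^2}\le(1+o(1))\exp\Big(\sum_{(F,\tau):\ F\text{ a connected core}}\frac1{\mu(F)}\Big)\:.
\end{equation}
A cycle of length $\ell$ has $\mu=\theta^\ell$ and $\ell$ side-preserving automorphisms. The cycles thus contribute exactly $\Lambda(\cS)$ to the exponent. We show that the other connected cores contribute $o(1)$. Both conclusions then follow as in Theorem~\ref{T1}.

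Let $r=\lfloor L/3\rfloor$, and call a path {\em short} if its length is between $1$ and $r$. Two nodes of $\cS$ are joined by at most two short paths. Otherwise, the union of three such paths would have positive excess and at most $L$ edges, contrary to $\gamma(\cS)>L$. Hence $\cS$ has at most $2s^2$ directed short paths.

Let $F\subseteq\cS$ be a connected core with $e$ edges and excess $k\ge1$. Then $k\le e/((1+\varepsilon)L)$, and in particular $e>L$. A thread of length $t$, closed or not, splits into at most $t/r+2$ short paths. By (C1), $F$ is a union of at most $e/r+6k\le10e/L$ short paths, for large $n$. These paths determine $F$, and their images determine $\tau$. The number of such matches $(F,\tau)$ with $e$ edges is therefore at most
\[
(2s^2)^{20e/L}\le\theta^{(0.4\varepsilon+o(1))e}\:.
\]
On the other hand, (\ref{mucore}) and $\varepsilon/(1+\varepsilon)\ge\varepsilon/2$ give $\mu(F)\ge\theta^{(0.5\varepsilon-o(1))e}$. Both error terms are uniform in $e$. The total contribution is at most $\sum_{e>L}\theta^{-0.09\varepsilon e}=o(1)$.

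Finally, suppose that the girth is at least $\varepsilon L$. Splitting a cycle into short paths gives $N_\ell\le(2s^2)^{\ell/r+2}$. For $\ell\ge\varepsilon L$ and large $n$, this yields $N_\ell^2\le\theta^{\ell/4}$. Thus $\Lambda(\cS)\le\sum_{\ell\ge\varepsilon L}\ell\theta^{-3\ell/4}\to0$.
\end{proof}

\begin{ex}
Let $d_v\ge3$, and let $K$ be any simple cubic graph with $n^{o(1)}$ nodes, regarded as variable nodes. Replace each edge by a path of length $2\ell=O(\log n)$, and add degree-one check nodes to obtain a LETS $\cS$. Every subgraph $K'$ of $K$ has $\exc(K')\le e(K')/3$, with equality for $K$. So $\gamma(\cS)=6\ell$, and the girth is at least $6\ell$. Whatever $K$ is, $\cS$ is a.a.s.\ absent if $\ell\le(1-\varepsilon)L/6$, and a.a.s.\ present if $\ell\ge(1+\varepsilon)L/6$.
\end{ex}

\begin{rem}
For $d_v\ge3$, the exponent $\varepsilon/100$ has the right order in $\varepsilon$. Let $F$ consist of three paths of equal length between two variable nodes, with as few edges as possible subject to $e(F)\ge(1+\varepsilon)L$. Then $m(F)=O(n^\varepsilon)$. The LETS whose $2$-core consists of $\lceil n^{2\varepsilon}\rceil$ disjoint copies of $F$ meets the conditions on $\gamma$ and on the girth, and has $n^{2\varepsilon+o(1)}$ nodes. By Markov's inequality for $X_F$, it is a.a.s.\ absent.
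\end{rem}

\section{Typical Multiplicity of LETS Classes in Regular and Irregular Graphs}\label{S5}

We now consider any ensemble with $\theta=\sqrt{\lambda'(1)\rho'(1)}>1$ and $\lambda''(1)>0$, and again put $L=\log_\theta n$. Fix $k\ge1$. Let $Z_a$ be the number of connected LETSs in $G$ with $a$ variable nodes and excess $k$, and let $A_k$ be the smallest $a$ with $Z_a>0$. If all variable nodes have degree $d_v$, then $Z_a$ counts the connected LETSs in the $(a,(d_v-2)a-2k)$ class.

As in Wright's enumeration of sparse graphs \cite{Wri}, the main contribution comes from subdivisions of cubic multigraphs. Let $\mathcal K_k$ be the set of non-isomorphic connected cubic multigraphs with $2k$ nodes, with loops allowed and with automorphisms acting on half-edges. Put $c_k=\sum_{K\in\mathcal K_k}1/|\Aut K|$, and
\[
\overline Z_a=c_k\Big(\frac{\eta}{M}\Big)^k\frac{a^{3k-1}\theta^{2a}}{(3k-1)!}\:,\qquad\text{where }\eta=\frac{\lambda''(1)^2\rho'(1)}{\lambda'(1)^2}\:.
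\]
For $t\ge k$, choose $K\in\mathcal K_k$ with probability $1/(c_k|\Aut K|)$, and choose edge lengths $x_e\ge0$ uniformly subject to $\sum_ex_e=t$. Let $p_k(t)$ be the probability that
\begin{equation}\label{poly}
\sum_{e\in K'}x_e>\exc(K')\qquad\text{for every core }K'\subsetneq K\:.
\end{equation}
Equal lengths satisfy (\ref{poly}), because $\exc(K')<e(K')/3$. Hence $p_k(t)>0$. By (C2), $p_1(t)=1$. For $k\ge2$, we have $p_k(t)<1$, since (\ref{poly}) fails when one edge has nearly all the length.

\begin{theo}\label{T3}
Assume $\theta>1$ and $\lambda''(1)>0$. Fix $k\ge1$, and let $2a/L\to t\in[k,\infty)$. Then $\E(Z_a)\sim\overline Z_a$, and:
\begin{itemize}
\item[(a)] If $\overline Z_a\to\infty$, then $Z_a/\overline Z_a\to p_k(t)$ in probability.
\item[(b)] If $\overline Z_a\to\zeta\in(0,\infty)$, which forces $t=k$, then $Z_a$ converges in distribution to a Poisson variable with mean $p_k(k)\zeta$, and
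\[
\PP(A_k>a)\to\exp\Big(-\frac{\theta^2}{\theta^2-1}\,p_k(k)\,\zeta\Big)\:.
\]
\end{itemize}
Consequently, with an error that is bounded in probability,
\begin{equation}\label{Ak}
A_k=\frac{k\log n-(3k-1)\log\log n}{2\log\theta}+O_{\PP}(1)\:.
\end{equation}
\end{theo}

\begin{proof}
\underline{The average:} Let $\mathcal H_a$ be the set of non-isomorphic feasible unlabelled connected cores with $a$ variable nodes and excess $k$ in which all check nodes have degree two. The $2$-core of a LETS counted by $Z_a$ is a copy of some $H\in\mathcal H_a$. Conversely, a copy of $H$ is the $2$-core of such a LETS, unless $G$ has a further edge between two of its nodes, or a further check node adjacent to two of its variable nodes. These possibilities give $O(a^2)$ enlarged patterns, each with $\mu=O(\mu(H)/n)$. The exceptional copies thus have expected number $O(a^2/n)m(H)$, and can be ignored.

Suppressing the degree-two nodes of $H$ gives a multigraph $K$ with excess $k$ and minimum degree at least three. The pattern is determined by $K$ and the numbers $\ell_e\ge1$ of check nodes on its edges, which add up to $a+k$. We always have $\mu(H)=\Theta(\theta^{2a}n^{-k})$. A non-cubic $K$ has fewer than $3k$ edges and gives $O(a^{3k-2})$ choices of $\ell$, which is negligible. A cubic $K$ gives $(1+o(1))a^{3k-1}/(3k-1)!$ choices, after we exclude loops with $\ell_e=1$. For each of them,
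\[
\mu(H)=M^{-k}\lambda''(1)^{2k}\lambda'(1)^{a-2k}\rho'(1)^{a+k}=\theta^{2a}(\eta/M)^k\:.
\]
The group $\Aut H$ is the stabilizer of $\ell$ in $\Aut K$. Summing over $H$ with weights $1/|\Aut H|$ is thus the same as summing over $(K,\ell)$ with weights $1/|\Aut K|$. Therefore, $\E(Z_a)\sim\sum_{H\in\mathcal H_a}m(H)\sim\overline Z_a$.

\underline{Good and bad patterns:} Let $\delta=(\log n)^{-1/2}$, so that $n^\delta$ outgrows every power of $\log n$. Call $H$ {\em good} if every core $F\subsetneq H$ has $\mu(F)\ge n^\delta$, and {\em bad} if one of them has $\mu(F)\le n^{-\delta}$. There are $(\log n)^{O(1)}$ patterns. By Lemma~\ref{L1} and the union bound, a.a.s.\ no bad pattern occurs in $G$.

The cores $F\subsetneq H$ correspond to the cores $K'\subsetneq K$. With $x_e=2\ell_e/L$,
\[
\log_n\mu(F)=\sum_{e\in K'}x_e-\exc(K')+O(1/\log n)\:.
\]
For each cubic $K$, the vectors $(x_e)$ become uniformly distributed on the simplex $\sum_ex_e=t$, on which equality in (\ref{poly}) has probability zero. So the good patterns carry a fraction $p_k(t)+o(1)$ of $\sum_Hm(H)$, and the patterns that are neither good nor bad carry a fraction $o(1)$. By Markov's inequality, it remains to study the number $Z'$ of copies of good patterns. Let $\nu$ be the sum of $m(H)$ over these patterns.

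\underline{Copies of good patterns:} Fix $r\ge1$. Let $Q_r$ count the ordered $r$-tuples of node-disjoint good copies. Lemma~\ref{L1} gives $\E(Q_r)\sim\nu^r$. Let $R_r$ count such tuples together with one more good copy, which differs from all $r$ members and meets at least one of them.

We apply (\ref{pairs}) and Lemma~\ref{L3}, with $H$ the disjoint union of $r$ good patterns and $H'$ a good pattern. Condition (B) holds since $\theta>1$. If the overlap has a nonempty $2$-core $F$, then $\tau(F)\ne H'$. Otherwise, $F$ would be a connected core of excess $k$ inside a member of the tuple, and by (C2) the additional copy would equal that member. Thus $\mu(F)\ge n^\delta$. There are boundedly many choices for $F$. For each of them, $\tau$ is determined, up to boundedly many choices, by the image of one node in each component. So there are $(\log n)^{O(1)}$ pairs $(F,\tau)$. Summing over the patterns, we get $\E(R_r)=o(\nu^{r+1})$.

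In particular, $\E(Z'(Z'-1))=\E(Q_2)+\E(R_1)\sim\nu^2$, and (a) follows by Chebyshev's inequality. Suppose next that $\nu$ converges, and let $Z''$ count the good copies that meet no other good copy. Then
\[
0\le Z'-Z''\le R_1,\qquad 0\le Q_r-(Z'')_r\le R_r\:.
\]
So $Z'=Z''$ a.a.s., and the $r$th factorial moment of $Z''$ tends to $(\lim\nu)^r$. This proves the Poisson limit in (b).

\underline{The smallest size:} We repeat the argument for $\bigcup_{a'\le a}\mathcal H_{a'}$. The sum of $m(H)$ over $\mathcal H_{a-j}$ is $O(\theta^{-2j})$ uniformly in $j$, and tends to $\zeta\theta^{-2j}$ for fixed $j$. By dominated convergence, $\nu\to p_k(k)\zeta\theta^2/(\theta^2-1)$, and the patterns that are neither good nor bad still contribute $o(1)$. Hence $\sum_{a'\le a}Z_{a'}$ has a Poisson limit with this mean, which gives the limit of $\PP(A_k>a)$.

Finally, $\overline Z_{a+1}/\overline Z_a\to\theta^2$, and $\overline Z_a=\Theta(1)$ exactly when $a$ is within $O(1)$ of the main term of (\ref{Ak}). Applying (b) along subsequences, with $\zeta$ arbitrarily small and arbitrarily large, proves (\ref{Ak}).
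\end{proof}

\begin{pro}\label{P2}
We have $c_2=5/16$, and $p_2(t)=1-5/t^4$ for $t\ge2$.
\end{pro}

\begin{proof}
The five members of $\mathcal K_2$ have $0,0,1,2,3$ loops and $24,16,8,16,48$ automorphisms, respectively. So $c_2=5/16$, and the random $K$ has one loop on average.

In (\ref{poly}), only the connected cores of excess one matter. The complement of such a core is either a loop together with its adjacent bridge, or a single edge that is neither a loop nor a bridge. These sets partition the six edges, with one pair and four single edges on average. A constraint fails when the corresponding set has length at least $t-1$. Since $t\ge2$, two failures together have probability zero. The relative length of a single edge has the Beta$(1,5)$ distribution, and that of a pair has the Beta$(2,4)$ distribution. The failure probabilities are thus $t^{-5}$ and $(5t-4)t^{-5}$. Hence $1-p_2(t)=4t^{-5}+(5t-4)t^{-5}=5/t^4$.
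\end{proof}

\section{Numerical results}\label{S6}

We evaluate the formulas for two ensembles used in \cite{DB}. The values below are asymptotic, and no simulations are reported.

For the $(3,6)$-regular ensemble, $\theta^2=10$, $\eta=5$, $M=3n$ and $L=2\log_{10}n$. Table~\ref{tab} lists the resulting quantities, using $c_1=1/12+1/8=5/24$. In particular, just above the size at which connected $(a,a-4)$ LETSs first appear, a typical code has only $11/16$ of their average number. The rest of the average comes from a vanishing fraction of the codes.

\begin{table}[ht]
\centering
\caption{Connected LETSs of size $a\sim t\log_{10}n$ in the $(3,6)$-regular ensemble}
\label{tab}
\begin{tabular}{|c|c|c|c|}
\hline
Class & Average $\overline Z_a$ & Typical/average, if $\overline Z_a\to\infty$ & Smallest size, up to $O_{\PP}(1)$\\ \hline
$(a,a-2)$ & $25\,a^2\,10^a/(144\,n)$ & $1$ & $\log_{10}n-2\log_{10}\log n$\\ \hline
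$(a,a-4)$ & $25\,a^5\,10^a/(3456\,n^2)$ & $1-5/t^4$ & $2\log_{10}n-5\log_{10}\log n$\\ \hline
\end{tabular}
\end{table}

For the irregular ensemble with $\lambda(x)=0.4286x^2+0.5714x^3$ and $\rho(x)=x^6$, the quantity $(i-1)\lambda_i\rho'(1)$ is about $5.14$ for $i=3$ and $10.29$ for $i=4$. Theorem~\ref{T1} therefore applies to all of its LETSs, ABSs and SSs with $o(\sqrt n)$ nodes and a bounded number of cycles. Theorem~\ref{T3} applies with $\theta^2\approx15.43$, and with the same fractions $p_k(t)$, which do not depend on the ensemble.

\section{Conclusion}\label{S7}

We extended the analysis of \cite{DB} from the average multiplicity of structures of constant size to the typical multiplicity of structures of growing size. Within the ranges of Theorems~\ref{T1} and~\ref{T2}, occurrence is decided by the average multiplicities of the cores inside a structure, and not by that of the structure alone. For classes of connected LETSs, the same effect reduces the typical multiplicity by the factor $p_k(t)$.

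Our results do not cover structures with $\sqrt n$ or more nodes, or ensembles conditioned on their girth. In irregular ensembles, the typical multiplicity also remains open for structures that are not leafless or that have an unbounded number of cycles.

\end{document}
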